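# Root Cause Shortlists Are NP-Hard to Shorten

Claude

*Autonomous unpublished manuscript*

## Abstract

Schkoda and Janzing trace an outlier in an unknown linear causal model to a shortlist of candidate root causes, using one multiplication by the precision matrix. We determine how far this list can be improved. With one root cause and no latent variables, it is optimal. With two root causes, it can contain all $p$ nodes, although one anomalous sample and polynomially many normal samples narrow the candidates down to $p^\varepsilon$. With one root cause and two latent variables, it can contain $p^{1-\varepsilon}$ nodes, although the same data identify the root cause. In both cases, unless NP = RP, no polynomial-time method can guarantee a constant advantage over picking nodes from the shortlist at random, even for exponentially strong perturbations. For two root causes and no latent variables, we compute the optimal list, of length $\ell$, in time $2^\ell p^{O(1)}$. Under the randomized exponential time hypothesis, this exponent is optimal up to a constant factor.

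## 1 INTRODUCTION

A fault in a gene network or a cloud application spreads, so that many variables look abnormal while few are responsible. Root cause analysis (RCA) seeks the responsible ones. Often the causal graph is unknown and only one anomalous observation is available. The output is then a list of candidates, each of which must be inspected, and the length of that list is the main cost.

Graph-free methods for linear models take one of two routes. The first relies on combinatorial search. Li et al. (2025) search over variable orders to find one root cause in an acyclic graph. Guo et al. (2026) identify several root causes, also in nonlinear acyclic models, by enumerating Markov equivalent graphs or candidate parent sets. Varıcı et al. (2021) compare precision matrices on subsets of the variables, of which there are exponentially many in the worst case.

The second route, due to Schkoda and Janzing (2026), needs no search. It keeps the nodes that are extreme both in the anomalous sample and in its product with the precision matrix. This accommodates cycles, latent variables and several root causes, but the list may be long. Can a better efficient algorithm shorten it?

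Existing lower bounds do not settle this question. Learning a graph is NP-hard (Chickering et al., 2004), but RCA need not learn it. The closest result is by Gu et al. (2025), who show that finding a prediction-invariant set across two environments is NP-hard, even under identifiability and separation conditions. Their environments may differ in the whole covariance matrix, and the number of intervened variables is unrestricted. We know of no earlier hardness result for a bounded number of root causes.

In this work, we first characterize the shortest valid list in causally sufficient models. Our main result, Theorem 4.1, then shows that it is NP-hard to make any constant amount of progress from the shortlist towards the optimal list. This holds although the two regimes differ only by a mean shift in one or two equations, and exhaustive search succeeds with polynomially many samples. Finally, we give an algorithm for two root causes that matches the lower bound.

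## 2 NOTATION AND MODEL

We use the linear structural equation model (SEM) of Schkoda and Janzing with independent, centered, non-degenerate Gaussian noise. Lower bounds for this case also apply to their larger class. The normal and anomalous regimes are

$$X=AX+N,\qquad \tilde X=A\tilde X+N'+\Delta .$$

Here $A$ has zero diagonal, $I-A$ is invertible, and $a_{ij}=0$ unless the graph $\mathcal G$ has the edge $j\to i$. The vector $N'$ is an independent copy of $N$, and the support $\mathcal R$ of $\Delta$ is the set of root causes. Some variables that are not root causes may be latent. The $p$ observed variables have the laws $\mathcal N(0,\Sigma)$ and $\mathcal N(\mu,\Sigma)$ in the two regimes.

We call $(\mathcal G,\mathcal R)$ the *structure*. Its parameters are the edge coefficients, the noise variances and the nonzero entries of $\Delta$. *Generic* means outside a Lebesgue null set of parameters.

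For $S\subseteq[p]$, define the *scores* $\xi^S=\Sigma_{SS}^{-1}\mu_S$, and write $\xi=\xi^{[p]}$. By block inversion, a score is the rescaled mean shift of a regression residual:

$$\xi^S_i=\frac{\mu_i-\Sigma_{iT}\Sigma_{TT}^{-1}\mu_T}{\operatorname{Var}(X_i\mid X_T)},\qquad T=S\setminus\{i\}.\tag{1}$$

Scores and entries of $\mu$ are rational functions of the parameters. Each is therefore either generically nonzero or identically zero, and in the latter case we call it a *structural zero*. We compare two lists:

- The **shortlist** $\mathcal L$ contains $i$ if neither $\mu_i$ nor $\xi_i$ is a structural zero. This is the list of Schkoda and Janzing.
- The **refined list** $\mathcal L^*$ contains $i$ if no $\xi_i^S$ with $S\ni i$ is a structural zero. This is the mean-shift analogue of the subset test of Varıcı et al. (2021).

Setting $A=0$ shows $\mathcal R\subseteq\mathcal L^*$. Taking $S=\{i\}$ and $S=[p]$ shows $\mathcal L^*\subseteq\mathcal L$. Without latent variables, Schkoda and Janzing observe that

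$$\xi=(I-A)^\top\Sigma_{NN}^{-1}\Delta .\tag{2}$$

The generic support of $\mu$ is $\mathcal R\cup\operatorname{de}(\mathcal R)$, so in this case $\mathcal L=\mathcal R\cup(\operatorname{pa}(\mathcal R)\cap\operatorname{de}(\mathcal R))$, where pa and de denote parents and descendants.

To exclude hardness caused by undetectably small signals, we use a quantitative form of genericity. A model has **margin** $\gamma$ if:

1. The eigenvalues of $\Sigma$ lie in $(\gamma,1/\gamma)$.
2. All entries of $\mu$ and $\xi$ that are not structural zeros exceed $\gamma\|\mu\|$ in absolute value.
3. So do all scores $\xi_i^S$ with $i\in\mathcal L^*$ and $S\ni i$.

For a fixed structure, these conditions define an open set of parameters.

## 3 THE SHORTEST VALID LIST

Assume in this section that there are no latent variables. The shortlist admits a node that is a parent of one root cause and a descendant of a different one. Such nodes are the only removable ones. For $r\in\mathcal R$, let

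$$K_r=\{r\}\cup(\operatorname{pa}(r)\cap\operatorname{de}(r)).$$

**Theorem 3.1 (Shortest valid list).** *We have $\mathcal L^*=\bigcup_{r\in\mathcal R}K_r$. Moreover, suppose that a rule maps the two laws to a set of nodes, and that this set generically contains $\mathcal R$ for every structure with a given number of root causes. Then it generically contains $\mathcal L^*$ for every such structure.*

The formula parallels Richardson's (1996) description of inseparable pairs in cyclic graphs, and the lower bound uses the cycle reversal of Lacerda et al. (2008). Proofs not given in the main text are in the appendix.

For one root cause, the theorem gives $\mathcal L=\mathcal L^*$, so the shortlist is optimal. For two, it need not be.

**Example 1.** In the chain $X_1\to X_2\to X_3$ with $\mathcal R=\{1,3\}$, the shortlist contains all three nodes. However, $\xi_2^{\{1,2\}}=0$ by (1), and $\mathcal L^*=\{1,3\}$.

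Removing node 2 required choosing the right subset. We now show that this choice is computationally hard.

## 4 HARDNESS VIA INDEPENDENT SETS

A *method* is a randomized algorithm that requests normal and anomalous samples and outputs a set $\hat{\mathcal L}$. It may read as many samples and binary digits as its running time permits. Its **advantage** on a model is

$$\mathbb E\left[\frac{|\hat{\mathcal L}\cap\mathcal R|}{|\mathcal R|}-\frac{|\hat{\mathcal L}\cap\mathcal L|}{|\mathcal L|}\right].$$

Returning $\mathcal L$, or a uniformly random subset of $\mathcal L$ of any fixed size, has advantage zero. Discarding one percent of $\mathcal L$ without losing a root cause has advantage $0.01$.

Fix $\varepsilon\in(0,1)$ and a sufficiently large absolute constant $c_0$. We consider three classes of models, all with margin $p^{-c_0}$ and $2^p<\|\mu\|<4^p$.

| Class | Graph | Latent nodes | Root causes | Size of $\mathcal L$ | Refined list $\mathcal L^*$ |
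|---|---|---|---|---|---|
| A | cyclic | 0 | 2 | $p$ | at most $p^\varepsilon$ nodes |
| B | acyclic | 0 | at most $p^\varepsilon$ | $p$ | equal to $\mathcal R$ |
| C | acyclic | 2 | 1 | at least $p^{1-\varepsilon}$ | equal to $\mathcal R$ |

On each class, testing all subsets achieves advantage $1-o(1)$ from one anomalous sample and polynomially many normal samples (Lemma 5.1).

**Theorem 4.1 (No efficient improvement).** *Fix $\beta>0$ and one of the three classes. Call a method successful if, for all large $p$, it has advantage at least $\beta$ on generic models of the class.*

1. *If a successful method runs in time $p^{O(1)}$, then NP = RP.*
2. *Under the randomized exponential time hypothesis, there is $c>0$ such that no successful method for class A or B runs in time $2^{c\ell}p^{O(1)}$, even when it is given $\ell=|\mathcal L^*|$.*

The hypothesis states that, for some $c'>0$, 3-SAT on $\nu$ variables has no bounded-error algorithm with running time $O(2^{c'\nu})$. It implies the same statement, with another constant, for Independent Set on $\nu$ vertices (Impagliazzo et al., 2001).

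> In the worst case, the data rule out almost the entire shortlist, yet efficient methods do essentially no better than guessing within it.

Both constructions below start from undirected graphs $H_1,\dots,H_t$ on disjoint vertex sets $V_j$, each of size $n=2k\ge4$. Here $t=2^q\ge2$. The family *singles out* $j$ if $H_j$ is its only member with an independent set of size $k$. Without knowing $j$, we build distributions whose root causes reveal it. All constants in $p^{\pm O(1)}$ in the constructions are absolute.

Let $M_j$ be the adjacency matrix of $H_j$, and set

$$\Gamma_j=I-\frac{M_j}{4n^2},\qquad \phi_j(U)=\mathbf 1^\top\big((\Gamma_j)_{UU}\big)^{-1}\mathbf 1\quad(U\subseteq V_j),$$

with $\phi_j(\emptyset)=0$. Note that $\|\Gamma_j-I\|\le1/16$.

**Lemma 4.2 (Recognizing independent sets).** *All entries of $((\Gamma_j)_{UU})^{-1}\mathbf 1$ are at least $1$, and $|U|\le\phi_j(U)\le|U|+\frac12$. If $U$ is an independent set of size $k$, then $\phi_j(U)=k$. Otherwise, $|\phi_j(U)-k|\ge1/(2n^2)$.*

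*Proof.* Expand the inverse as a Neumann series, whose terms are entrywise nonnegative. The zeroth term contributes $|U|$ to $\phi_j(U)$. The others contribute at most $\sum_{l\ge1}n^{l+1}(4n^2)^{-l}\le\frac12$. They vanish if $U$ is independent, and contribute at least $2/(4n^2)$ otherwise. ∎

### 4.1 Causally Sufficient Cyclic Model

Take a complete binary tree with top node $o$ at depth $0$ and leaves $1,\dots,t$ at depth $q$. Hang the vertices $V_j$ below leaf $j$, at depth $q+1$. This gives $p=2t-1+tn$ nodes. The tree only serves to define the distribution and is not the causal graph.

Define an auxiliary Gaussian vector $W$, with covariance $D$, using independent noise terms:

- $W_o$ is standard normal.
- Every other tree node equals the node directly above it plus standard normal noise.
- $W_{V_j}$ equals $W_j\mathbf 1$ plus $\mathcal N(0,k\Gamma_j)$ noise.

Let the vector $f$ take the value $f_d$ on all nodes of depth $d$, where

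$$f_d=1+7.1\cdot10^{-d}\quad(0\le d\le q),\qquad f_{q+1}=1+8\cdot10^{-q-1}.$$

With $\tau=p^{-c_1}$ for a sufficiently large absolute integer $c_1$, put

$$\Sigma=D+\tau ff^\top,\qquad\mu=\mathbf 1+0.9\,\tau f.\tag{3}$$

Call $S$ a *solution* if, for some leaf $j$:

- $S$ avoids the path from $o$ to $j$;
- $S$ contains all siblings of nodes on that path;
- $S\cap V_j$ is an independent set of size $k$.

Call $i\in S$ *shielded* if another node of $S$ lies on the path from $o$ to $i$. The values of $f$ are chosen to give the following description of all scores.

**Lemma 4.3 (Zero pattern of the scores).** *If $S$ is a solution and $i\in S$ is shielded, then $\xi_i^S=0$. In every other case, $|\xi_i^S|\ge p^{-O(1)}$.*

A solution thus yields a causal order in which only $n+2q+1$ equations are shifted. They form one group at the start of the order and one at the end. Feedback allows us to rotate the equations within each group until its whole shift falls on a single equation.

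**Lemma 4.4 (Realization with two root causes).** *Suppose that the family singles out $j$, and let $U\subseteq V_j$ be an independent set of size $k$. Let $F$ consist of $V_j$, the path from $o$ to $j$, and the siblings of its nodes. Then (3) is generated by*

1. *an acyclic SEM with $\mathcal R=F$, and*
2. *for every $r\in U$ and $s\in V_j\setminus U$, a cyclic SEM with $\mathcal R=\{r,s\}$.*

*All these models have no latent nodes, $\mathcal L=[p]$, $\mathcal L^*=F$, and margin $p^{-O(1)}$.*

### 4.2 Latent Acyclic Model

With latent variables, one root cause suffices. Let $Z\sim\mathcal N(0,2)$. For each $j\in[t]$, let $G_j\sim\mathcal N(0,1)$, and let $(Y_j,E_j)\in\mathbb R^{V_j}\times\mathbb R$ be centered Gaussian with

$$\operatorname{Cov}(Y_j)=\Gamma_j,\qquad\operatorname{Cov}(Y_j,E_j)=\mathbf 1/n,\qquad\operatorname{Var}(E_j)=1+k/n^2 .$$

This covariance has smallest eigenvalue at least $1-\frac1{16}-n^{-1/2}\ge\frac7{16}$. Take $Z$, the $G_j$ and the pairs $(Y_j,E_j)$ to be mutually independent, and define

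$$X_j=Z+E_j-G_j+2\sum_{l=1}^tG_l.\tag{4}$$

We observe all $X_j$, $G_j$ and $Y_j$, so $p=t(n+2)$. The shift $\mu$ equals $1$ on the $X_j$ and $0$ elsewhere.

**Lemma 4.5 (Realization with two latent nodes).** *If the family singles out $j$, then this pair $(\Sigma,\mu)$ is generated by an acyclic SEM with two latent nodes and margin $p^{-O(1)}$, in which $\mathcal R=\mathcal L^*=\{X_j\}$ and $\mathcal L=\{X_1,\dots,X_t\}$.*

The graph contains the familiar M-structures $X_j\leftarrow L_1\to G_j\leftarrow L_2\to X_l$. Applying the full precision matrix conditions on the collider $G_j$, which puts every $X_l$ on the shortlist.

### 4.3 From an Advantage to an Independent Set

We turn a successful method into a rule for discarding one of $t$ instances. Combining such a rule with self-reduction is a known technique (Selman, 1979; Beigel et al., 1995; Ogihara, 1995).

*Proof of Theorem 4.1.* Let $n$ be large, and let $t$ be the smallest power of two with $t\ge(2n)^{1/\varepsilon}$. Use (3) for classes A and B and (4) for class C, with $\mu$ multiplied by $2^p$. Both $n+2q+1$ and $n+2$ are at most $2n\le p^\varepsilon$. Hence, if the family singles out $j$, the models of Lemmas 4.4 and 4.5 belong to the respective classes.

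A successful method has advantage at least $\beta$ on these particular models. Indeed, for a fixed structure the class is open. The advantage is continuous in the parameters, because the method sees boundedly many samples and non-degenerate Gaussian laws vary continuously in total variation. A bound that holds outside a null set therefore holds throughout the class.

Let $\pi_i=\mathbb P(i\in\hat{\mathcal L})$, which is the same for all SEMs of the class that generate the given laws. In classes A and B, let $\bar\pi_l$ be its average over $V_l$. In class C, let $\bar\pi_l=\pi_{X_l}$. If the family singles out $j$, then

$$\bar\pi_j\ge\frac1t\sum_{l=1}^t\bar\pi_l+\frac\beta2.\tag{5}$$

For class C, this is immediate. For class A, average the advantage over all $r\in U$ and $s\in V_j\setminus U$. Since $|U|=n/2$, its first term becomes $\bar\pi_j$. For class B, its first term is at most $\bar\pi_j+(2q+1)/n$. In both classes its second term is at least $\frac1t\sum_l\bar\pi_l-2/n$, because the tree nodes are at most a fraction $2/n$ of all nodes. As $q=O(\log n)$, inequality (5) follows.

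The entries of $\Sigma$ and $\mu$ are rational and computable in polynomial time. We can therefore simulate the method, up to negligible total variation error, with polynomial overhead. By repeated simulation, estimate all $\bar\pi_l$ within $\beta/5$, with failure probability at most $2^{-n}$. Discard the instance with the smallest estimate. If exactly one instance is positive, (5) shows that it survives. If several are positive, at least one survives whatever the method does.

Now take an Independent Set instance on $\nu$ vertices and set $k=\nu$. Any instance with $h\le\nu$ vertices and target $1\le k'\le h$ has an equivalent instance of our format: add $k-k'$ isolated vertices, and then vertices adjacent to all others until there are $2k$.

Maintain a pool that initially holds the given instance. In each round:

1. Replace every $(H,k')$ by $(H-v,k')$ and $(H-N[v],k'-1)$, where $v$ is any vertex and $N[v]$ is its closed neighborhood.
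2. Accept if some target is zero. Drop the instances whose target exceeds their number of vertices.
3. While the pool has at least $t$ members, choose $t$ of them and discard one by the rule above.

A negative instance is never accepted. For a positive instance, with high probability the pool retains a positive member until we accept. There are at most $\nu$ rounds and $\nu t$ discards.

A polynomial-time method therefore puts Independent Set, which is NP-complete (Karp, 1972), in RP. For the second claim, $\ell=n+2q+1\le4\nu$, so the total running time is $2^{O(c\nu)}\nu^{O(1)}$. For small $c$, this contradicts the hypothesis. ∎

The factor $2^p$ can be replaced by $2^{Q(p)}$ for any polynomial $Q$, so stronger perturbations do not help.

## 5 IMPLEMENTATION WITH ONE ANOMALOUS SAMPLE

It remains to show that the obstacle is purely computational, and that the exponent in Theorem 4.1 has the right order. Let $\hat\Sigma$ be the empirical second-moment matrix of $m$ normal samples. Estimate $\mu$ by one anomalous sample $\tilde X$, and $\xi^S$ by $\hat\xi^S=\hat\Sigma_{SS}^{-1}\tilde X_S$. Declare an entry zero if its estimate is smaller than $\gamma\|\tilde X\|/2$ in absolute value.

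**Lemma 5.1 (All subsets at once).** *For a model with margin $\gamma$, the following holds with probability at least*

$$1-\frac{256\,p}{\gamma^7\|\mu\|^2}-\frac{512\,p^2}{\gamma^8m}.$$

*Among the entries of $\mu$ and of all $\xi^S$, every structural zero is declared zero, and no entry exceeding $\gamma\|\mu\|$ in absolute value is. In particular, testing all subsets returns exactly $\mathcal L^*$.*

For two root causes, far fewer subsets suffice. We draw them at random, in the spirit of information set decoding (Prange, 1962).

**Algorithm 1: Refining the shortlist**

*Input:* the samples, the margin $\gamma$, and a bound $\ell\ge|\mathcal L^*|$.

1. Let $\mathcal Z$ be the set of nodes whose $\mu_i$ is declared zero, and compute the shortlist.
2. Repeat $\lceil2^{\ell+2}\ln p\rceil$ times: draw a uniformly random subset $T$ of the shortlist, and mark each $i\in T$ whose score $\xi_i^{\mathcal Z\cup T}$ is declared zero.
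3. Return the unmarked nodes of the shortlist.

**Theorem 5.2 (Matching upper bound).** *Assume two root causes and no latent variables. On the event of Lemma 5.1, Algorithm 1 returns $\mathcal L^*$ with probability at least $1-1/p$, using $2^\ell p^{O(1)}$ operations once $\hat\Sigma$ is formed.*

In an acyclic graph, Theorem 3.1 allows $\ell=2$, and the algorithm runs in polynomial time. The hardness of class A is therefore caused by feedback.

## 6 CONCLUSION AND LIMITATIONS

The shortlist of Schkoda and Janzing is optimal for one root cause without latent variables. With a second root cause, or with two latent variables, it can be too long by a factor $p^{1-\varepsilon}$. Even so, no efficient method can guarantee a constant advantage over it unless NP = RP.

The lower bound is a worst-case statement. It holds for open sets of parameters, but makes no claim about randomly drawn models. The causally sufficient hard graphs are dense, and we do not show that their feedback is stable, a property the original model does not require. The margin controls root cause scores and does not impose strong faithfulness on the normal distribution. Finally, the reduction uses Gaussian noise. Sparsity, stability, strong faithfulness and non-Gaussianity thus remain possible routes to efficient improvements.

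# Supplementary Material

## A MISSING PROOFS

### A.1 Proof of Theorem 3.1

Let $S$ consist of a node $i$ and its ancestors. Since $S$ is closed under taking parents, $X_S$ follows the SEM restricted to $S$. By (2), $\xi_i^S$ vanishes unless $i$ is a root cause or a parent of a root cause $r\in S$. In either case, $i\in\bigcup_rK_r$. Hence $\mathcal L^*\subseteq\bigcup_rK_r$.

Conversely, let $i\in K_r\setminus\{r\}$, and choose a simple directed cycle containing the edge $i\to r$. For each edge $y\to z$ of the cycle, solve the equation of $z$ for $X_y$ and make it the equation of $y$. This only permutes and rescales equations, so $X$ and $\tilde X$ are unchanged. The new structure has equally many root causes. One of them is $i$, which received the equation of $r$.

Where the cycle coefficients are nonzero, the map between the old and new parameters is smooth. It has a smooth inverse, obtained by reversing the cycle again, so it preserves null sets in both directions. For generic original parameters, the two laws therefore also arise from generic parameters of a structure in which $i$ is a root cause. Thus all scores of $i$ are generically nonzero, and every rule as in the theorem generically lists $i$. For $i\in\mathcal R$, both conclusions hold directly. ∎

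### A.2 Proof of Lemma 4.3

The linear map from the noise terms to $W$ and its inverse have entries in $\{0,\pm1\}$. Hence $D$, $\Sigma$ and their inverses have norm $p^{O(1)}$, and so do the inverses of their principal submatrices. Fix $S$.

**A random walk representation.** We use the standard link between quadratic energies and random walks (Doyle and Snell, 1984). Give each edge of the binary tree weight $1$. Attach a *ground* node to $o$ with weight $1$. Attach a *terminal* to each leaf $j$ with weight $\phi_j(S\cap V_j)/k\le3$. The weights $w_{yz}$ at any tree node $y$ sum to at most $4$. The *boundary* consists of the ground, the terminals and the tree nodes in $S$.

For $u\in\{\mathbf 1,f\}$, prescribe the value $0$ at the ground, the value of $u$ at the tree nodes in $S$, and the value of $u$ at depth $q+1$ at the terminals. After the vertices of the $V_j$ outside $S$ are integrated out, the Gaussian density gives

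$$u_S^\top D_{SS}^{-1}u_S=\min_h\sum_{\{y,z\}}w_{yz}(h_y-h_z)^2,$$

where $h$ has these boundary values. On the tree, the minimizer is $h^u_y=\mathbb E[W_y\mid W_S=u_S]$. It is harmonic off the boundary. So $h_y^u$ is the expected boundary value at which the weighted random walk from $y$ stops.

Differentiating the minimized Gaussian quadratic form with respect to the coordinate $i\in S$ gives

$$(D_{SS}^{-1}u_S)_i=\begin{cases}\sum_zw_{iz}(u_i-h^u_z)&\text{if } i\text{ is a tree node},\\[2pt] g_i\,(u_i-h^u_j)/k&\text{if } i\in V_j.\end{cases}\tag{6}$$

Here $g=((\Gamma_j)_{UU})^{-1}\mathbf 1$ with $U=S\cap V_j$, so $g_i\ge1$ by Lemma 4.2. Since $\operatorname{Cov}(W,W_o)=\mathbf 1$, we also have

$$\psi:=\mathbf 1^\top D_{SS}^{-1}f_S=h^f_o\in[0,\,8.1].$$

**Step 1: $\psi=0.9$ if $S$ is a solution, and $|\psi-0.9|\ge p^{-O(1)}$ otherwise.** If $o\in S$, then $\psi=8.1$, so assume $o\notin S$. Put $\theta_d=1-10^{-d-1}$. Then $\theta_{-1}=0$, $\theta_0=0.9$, and

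$$3\theta_d=\theta_{d-1}+\theta_{d+1}+f_{d+1}\quad(0\le d<q),\qquad2\theta_q=\theta_{q-1}+f_{q+1}.\tag{7}$$

Descend from $y_0=o$. While the current node is not a leaf and exactly one of its two children lies in $S$, move to the other child. Let $y=y_d$ be the final node.

Let $\bar h$ be the harmonic function with the boundary values of $h^f$ and the additional boundary value $\theta_d$ at $y$. By (7) and uniqueness of harmonic extensions, $\bar h(y_l)=\theta_l$ for all $l\le d$. In particular, $\bar h_o=0.9$. Define

$$\chi=\sum_zw_{yz}(\bar h_y-\bar h_z).$$

The difference $\bar h-h^f$ vanishes on the original boundary and is harmonic except at $y$. Therefore

$$0.9-\psi=\frac{\chi}{\sum_zw_{yz}}\cdot\mathbb E[\text{number of visits to }y\text{ by the walk from }o].$$

The walk goes straight to $y$ with probability at least $4^{-d}$. Thus $|0.9-\psi|\ge4^{-q-1}|\chi|$, and $\psi=0.9$ if $\chi=0$. There are three cases.

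- *The node $y$ is a leaf $j$.* By (7), $\chi=0.9\cdot10^{-q}\,(1-\phi_j(S\cap V_j)/k)$. By Lemma 4.2, this is zero if $S$ is a solution, and otherwise has absolute value at least $0.9\cdot10^{-q}/(2kn^2)$.
- *Both children $z,z'$ of $y$ lie in $S$.* Then $\chi=2+0.7\cdot10^{-d}-\bar h_z-\bar h_{z'}=-0.72\cdot10^{-d}$.
- *Neither child lies in $S$.* Every boundary value reachable from $z$ or $z'$ is $\theta_d$ or some $f_{d'}$ with $d'\ge d+2$. All of these are at most $1+0.08\cdot10^{-d}$, so $\chi\ge0.54\cdot10^{-d}$.

Solutions occur only in the first case. Since $40^q\le p^6$, the claim follows.

**Step 2: shielded and unshielded nodes.** The number $1-h_z^{\mathbf 1}$ is the probability that the walk from $z$ stops at the ground. If $i$ is unshielded, this probability is at least $4^{-q-1}$ for the neighbor above $i$. By (6),

$$(D_{SS}^{-1}\mathbf 1)_i\ge4^{-q-1}/k.\tag{8}$$

Now let $i$ be shielded, at depth $d$. No walk from a neighbor of $i$ reaches the ground, so all these neighbors have $h^{\mathbf 1}=1$ and $h^f\ge1$. Let the nearest node of $S$ above $i$ have depth $d-1-l$. From the node $z$ directly above $i$, the walk stops there with probability at least $4^{-l}$. Hence

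$$h_z^f-1\ge4^{-l}\cdot7\cdot10^{-(d-1-l)}\ge70\cdot10^{-d},\qquad\text{whereas}\qquad f_i-1\le8\cdot10^{-d}.$$

For $u=f$, expression (6) is thus at most $(32-70)10^{-d}$ at a tree node and at most $(8-70)10^{-d}/k$ otherwise. Consequently,

$$(D_{SS}^{-1}\mathbf 1)_i=0,\qquad(D_{SS}^{-1}f_S)_i\le-10^{-q}/k.\tag{9}$$

**Step 3: the scores.** Multiplying by $\Sigma_{SS}$ verifies that

$$\xi^S=D_{SS}^{-1}\mathbf 1+\omega D_{SS}^{-1}f_S,\qquad\omega=\frac{\tau(0.9-\psi)}{1+\tau f_S^\top D_{SS}^{-1}f_S}.$$

We have $|\omega|\le8\tau$ and $\|D_{SS}^{-1}f_S\|\le p^{O(1)}$. For sufficiently large $c_1$, the second summand is therefore at most half the bound in (8). This settles the unshielded nodes.

By Step 1, $\omega=0$ if $S$ is a solution, and $|\omega|\ge p^{-O(1)}$ otherwise. Together with (9), this settles the shielded nodes. ∎

### A.3 Proof of Lemma 4.4

Every solution avoids the path from $o$ to $j$, and every node above a node of $F$ lies on that path. No node of $F$ is therefore shielded in a solution. By Lemma 4.3,

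$$|\xi_i^S|\ge p^{-O(1)}\quad\text{for all }i\in F\text{ and }S\ni i.\tag{10}$$

The set $[p]$ is not a solution, so the same bound holds for all entries of $\xi$. All entries of $\mu$ lie in $[1,9]$. The margin thus follows once we realize (3) with $\mathcal L^*=F$.

Split the nodes into three groups:

- $C_1$ consists of $U$ and the siblings of the path nodes;
- $C_2=[p]\setminus F$;
- $C_3$ consists of $V_j\setminus U$ and the path.

Order the nodes by group. Let $B_0$ be lower triangular with positive diagonal and $B_0\Sigma B_0^\top=I$, and put $z=B_0\mu$. By (1), $z_i$ is a positive multiple of $\xi_i^{S}$, where $S$ consists of $i$ and its predecessors. For $i\in C_2$, this set is a solution in which $i$ is shielded, so $z_i=0$. By (10), the support of $z$ is exactly $F$.

Any matrix $B$ with nonzero diagonal and $B\Sigma B^\top=I$ defines an SEM that generates $(\Sigma,\mu)$, namely

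$$A=I-\operatorname{diag}(B)^{-1}B,\qquad\operatorname{Var}(N_i)=B_{ii}^{-2},\qquad\Delta=\operatorname{diag}(B)^{-1}B\mu.\tag{11}$$

Taking $B=B_0$ and the complete acyclic graph in our order proves the first claim. Here $\mathcal L=[p]$ because the first and last nodes are root causes, and $\mathcal L^*=F$ by Theorem 3.1.

For the second claim, apply orthogonal transformations to the rows of $B_0$ within $C_1$ and within $C_3$, chosen so that the resulting matrix $B$ satisfies

$$B\mu=\|z_{C_1}\|e_r+\|z_{C_3}\|e_s.$$

It remains block lower triangular with $B\Sigma B^\top=I$. We must arrange a nonzero diagonal without moving rows $r$ and $s$.

Let $(C,i)$ be $(C_1,r)$ or $(C_3,s)$. Let $P$ be the union of the groups before $C$, and put $T=P\cup C$. Block triangularity gives $\xi^T=B_{TT}^\top(B\mu)_T$, and hence $\xi_i^T=B_{ii}\|z_C\|$. By (10), $B_{ii}\ne0$.

The residual of $X_C$ regressed on $X_P$ is $B_{CC}^{-1}(BX)_C$. Its mean shift is $\|z_C\|B_{CC}^{-1}e_i$. By (1), the $i$th entry of this vector is a positive multiple of $\xi_i^{P\cup\{i\}}\neq0$. So $(B_{CC}^{-1})_{ii}\ne0$, and by Cramer's rule the principal submatrix of $B$ on $C\setminus\{i\}$ is nonsingular. A nonzero term of its determinant supplies a permutation of these rows with nonzero diagonal. This permutation leaves $B\mu$ unchanged.

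Now use (11), with the graph that contains every edge except those from a later group to an earlier one. Then $\mathcal R=\{r,s\}$, $K_r=C_1$ and $K_s=C_3$, so $\mathcal L^*=F$. Every other node is a descendant of $r$ and a parent of $s$, so $\mathcal L=[p]$. ∎

### A.4 Proof of Lemma 4.5

**The SEM.** Let $U\subseteq V_j$ be an independent set of size $k$. Write $Y_U$ for the corresponding coordinates of $Y_j$, and put $\bar Y=\mathbf 1^\top Y_U/n$. Since $\operatorname{Cov}(Y_U)=I$, the variable $E'=E_j-\bar Y$ is standard normal and independent of $Y_U$. Split $Z=Z_0+Z_1$ into independent standard normal variables, and define the latent nodes

$$L_1=Z_1+G_j+E',\qquad L_2=G_j-E'.$$

They are independent of each other and of $Y_U$. Equation (4) becomes

$$X_j=L_1+\bar Y+2\sum_{l\ne j}G_l+Z_0,\qquad X_l=X_j+L_2-\bar Y-G_l+E_l\quad(l\ne j).$$

We complete these equations to an acyclic SEM:

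- The nodes $L_1$, $L_2$, the coordinates of $Y_U$, and the $G_l$ with $l\ne j$ are sources.
- For $l\ne j$, generate $Y_l$ by successive regressions. In the equation of $X_l$, replace $E_l$ by its regression on $Y_l$ plus the residual, which is the noise of $X_l$.
- Generate $G_j$ and the remaining coordinates of $Y_j$ by successive regressions on $L_1$, $L_2$, $Y_U$ and each other.

The last residuals have positive variance, because $(L_1,L_2,G_j,Y_j)$ is an invertible linear image of $(Z_1,E_j,G_j,Y_j)$. All noise terms are jointly Gaussian and uncorrelated, hence independent. Shifting $Z_0$, the noise of $X_j$, by $1$ produces $\mu$. The only descendants of $X_j$ are the other $X_l$.

Let $P$ consist of $Y_U$ and all $G_l,Y_l$ with $l\ne j$. Fix $l\neq j$. For any parameters on this graph, the residual of $X_l$ regressed on $P$ and $X_j$ is its own noise plus a multiple of $L_2$, since neither enters the regressors. This residual has no mean shift. By (1), $\mathcal L^*=\{X_j\}$.

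**The margin.** The covariance of $(G,Y,E+Z\mathbf 1)$ has eigenvalues between $7/16$ and $p^{O(1)}$. The linear map from this vector to $(G,Y,X)$ and its inverse have bounded entries. So $\Sigma$ and $\Sigma^{-1}$ have norm $p^{O(1)}$.

Fix $S\ni X_j$, and define

$$J=\{l:X_l\in S\},\qquad O=\{l\in J:G_l\notin S\},\qquad\rho_l=1+\frac{k-\phi_l(S\cap V_l)}{n^2}\in\left[\tfrac34,\tfrac54\right].$$

Here $\rho_l$ is the variance of $E_l$ given the coordinates of $Y_l$ in $S$. Let $\Omega$ be the covariance of $X_J$ given the other variables in $S$. Since $\mu$ vanishes on those variables, the scores of $X_J$ are

$$\Omega^{-1}\mathbf 1=\kappa w,\qquad\kappa=\mathbf 1^\top\Omega^{-1}\mathbf 1\ge1/\|\Sigma\|,$$

where $w$ minimizes $w^\top\Omega w$ subject to $\sum_lw_l=1$. On this hyperplane, (4) gives

$$w^\top\Omega w=\text{const}+\sum_{l\in J}\rho_lw_l^2+\sum_{l\in O}(2-w_l)^2.$$

With $a=\sum_{l\in O}(1+\rho_l)^{-1}$ and $b=\sum_{l\in J\setminus O}\rho_l^{-1}$, Lagrange multipliers yield

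$$w_l=\frac{1+2b}{(a+b)(1+\rho_l)}\quad(l\in O),\qquad w_l=\frac{1-2a}{(a+b)\rho_l}\quad(l\in J\setminus O).$$

The denominators are at most $3t$. If $j\in O$, then $w_j\ge1/(3t)$. Otherwise there are three cases.

- If $O=\emptyset$, then $1-2a=1$.
- If $|O|\ge2$, then $2a\ge16/9$.
- If $O=\{l\}$, then $1-2a=(\rho_l-1)/(\rho_l+1)$. Since $l\ne j$, Lemma 4.2 gives $|\rho_l-1|\ge1/(2n^4)$.

Thus every score of $X_j$ has absolute value at least $p^{-O(1)}$.

Finally, take $S=[p]$. Then $O=\emptyset$ and $1/(3t)\le w_l\le1$ for all $l$. The remaining entries of $\xi$ are $-\kappa$ times the regression coefficients of $\sum_lw_lX_l$ on $(G,Y)$. These coefficients are $2-w_l$ for $G_l$ and $w_l\Gamma_l^{-1}\mathbf 1/n$ for $Y_l$. Hence every entry of $\xi$ has absolute value at least $p^{-O(1)}$. Since $\|\mu\|=\sqrt t$, this proves the margin. It also shows that $\mathcal L=\{X_1,\dots,X_t\}$. ∎

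### A.5 Proof of Lemma 5.1

Put $\eta=\gamma^3/16$. We have

$$\mathbb E\|\tilde X-\mu\|^2\le\frac p\gamma,\qquad\mathbb E\|\hat\Sigma-\Sigma\|_F^2=\frac{(\operatorname{tr}\Sigma)^2+\operatorname{tr}(\Sigma^2)}m\le\frac{2p^2}{\gamma^2m}.$$

By Markov's inequality, $\|\tilde X-\mu\|\le\eta\|\mu\|$ and $\|\hat\Sigma-\Sigma\|\le\eta$ hold with the stated probability. On this event, for every $S$, we have $\|\hat\Sigma_{SS}^{-1}\|\le2/\gamma$ and

$$\|\hat\xi^S-\xi^S\|=\big\|\hat\Sigma_{SS}^{-1}\big(\tilde X_S-\mu_S-(\hat\Sigma-\Sigma)_{SS}\,\xi^S\big)\big\|\le\frac{2\eta}\gamma\Big(1+\frac1\gamma\Big)\|\mu\|\le\frac\gamma4\|\mu\|.$$

The threshold $\gamma\|\tilde X\|/2$ lies strictly between $\gamma\|\mu\|/4$ and $3\gamma\|\mu\|/4$, which proves the claim. ∎

### A.6 Proof of Theorem 5.2

On the event of Lemma 5.1, the sets $\mathcal Z$ and $\mathcal L$ are computed correctly, and no node of $\mathcal L^*$ is marked.

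Let $i\in\mathcal L\setminus\mathcal L^*$. By Theorem 3.1, we can name the root causes so that $i\in\operatorname{pa}(s)\cap\operatorname{de}(r)$, while $i\notin\operatorname{de}(s)$ and $i\notin\operatorname{pa}(r)$. Then $s\in\operatorname{de}(r)$ and $r\notin\operatorname{de}(s)$. This has three consequences:

- The sets $K_r$ and $K_s$ are disjoint.
- Every parent of $r$ lies in $\mathcal Z\cup K_r$.
- Every node of $\mathcal L$ that equals or descends from $s$ lies in $K_s$.

With probability at least $2^{-\ell-1}$, the random set $T$ contains $K_r\cup\{i\}$ and avoids $K_s$. Then $S=\mathcal Z\cup T$ contains $\{r\}\cup\operatorname{pa}(r)$, and the perturbation at $s$ affects no node of $S$.

By (2), the perturbation at $r$ contributes $\Sigma a$ to $\mu$, for a vector $a$ supported on $\{r\}\cup\operatorname{pa}(r)$. Hence $\mu_S=\Sigma_{SS}a_S$ and $\xi_i^S=a_i=0$ for all parameters, so $i$ is marked.

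The probability that $i$ is never marked is therefore at most $\exp(-2\ln p)=p^{-2}$. A union bound over $i$ completes the proof. ∎
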